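\documentclass[10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\VKG}{\mathcal{RD}_{VKG}}
\newcommand{\CMS}{\mathcal{RD}_{CMS}}

\begin{document}

\title{An Elementary Proof of Strict Improvement for Multiple Descriptions Using Combinatorial Message Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Viswanatha, Akyol and Rose showed that their `Combinatorial Message Sharing' (CMS) region for the $L$-channel multiple descriptions problem contains the region of Venkataramani, Kramer and Goyal (VKG), and that the inclusion is strict for a binary symmetric source under Hamming distortion whenever $L>2$. Their proof rests on the Zhang--Berger separation for two descriptions. We prove the same theorem using only the chain rule and the inequalities of Fano and Pinsker. Two descriptions carry the same quantized source and a third carries the quantization error. The resulting point lies in the CMS region by substitution, and it violates an explicit inequality that holds throughout the VKG region. The argument extends to every source with full support on a finite alphabet of at least two letters, under Hamming distortion.
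\end{abstract}

\section{Introduction}

In the multiple descriptions (MD) problem, a source is encoded into $L$ descriptions, an unknown subset of which reaches the decoder. One asks which rates are compatible with a given distortion for each subset. For two descriptions, El Gamal and Cover (EC) \cite{EC} gave an achievable region, which Zhang and Berger (ZB) \cite{ZB} enlarged by placing a common codeword in both descriptions. The $L$-channel scheme of Venkataramani, Kramer and Goyal (VKG) \cite{VKG} has one common codeword, carried by all the descriptions. The `Combinatorial Message Sharing' (CMS) scheme of Viswanatha, Akyol and Rose \cite{CMS} has one for each subset of them.

The main theorem of \cite{Strict} states that the CMS region contains the VKG region, strictly so for a binary symmetric source under Hamming distortion and all $L>2$. The proof there reduces strictness to the theorem of \cite{ZB} that the ZB region exceeds the EC region for this source, and most of the work lies in that theorem. A recent separation of the ZB and EC regions \cite{BCL} concerns a six-letter source with list distortions, so it does not supply the binary case. A second route was given in \cite{Gauss} (see also \cite{Journal}). It duplicates one description and examines the conditions that an optimal VKG distribution would have to satisfy. It applies to sources for which conditionally independent quantization is suboptimal within the ZB scheme, a hypothesis that needs a proof of its own.

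The purpose of this paper is to prove the theorem of \cite{Strict} directly. We take the idea of duplicating a description from \cite{Gauss}. We also use the classical observation that two descriptions of a fair bit cannot both be accurate when there is no excess rate \cite{Wit,WWZ,BZ}. A crude form of this observation is enough, and we prove it in a few lines. Our contribution is to combine the two into one explicit outer bound on the VKG region, inequality (\ref{eq:outer}) below. Strictness then reduces to $h(1/16)>1/4$, where $h$ is the binary entropy function. No separation theorem for two descriptions, optimization over auxiliary variables, cardinality bound or numerical computation is needed. (It is also remarked in \cite{Strict}, outside the theorem, that a gap between ZB and EC for any source yields a gap between CMS and VKG. We neither use nor reprove that implication.) Section~\ref{sec:def} defines the two regions, and Section~\ref{sec:proof} gives the proof.

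\section{Formal Definitions and Prior Results}\label{sec:def}

The source is a sequence of iid copies of a random variable $X$. Let $\cL=\{1,\ldots,L\}$, with $L\ge2$. The letters $\cS$ and $\cK$ always denote non-empty subsets of $\cL$, and in subscripts we write $13$ for $\{1,3\}$, and so on. A rate-distortion tuple consists of a rate $R_l$ for each description $l\in\cL$ and a distortion level $D_\cS$ for each received set $\cS$, measured by a bounded function $d_\cS$. Under Hamming distortion, every reconstruction alphabet is the source alphabet and $d_\cS(x,\hat x)=1\{x\ne\hat x\}$.

All random variables have finite alphabets, of arbitrary size, and logarithms are to base $2$. For a family $\cQ$ of sets, $\{V\}_\cQ$ stands for $(V_\cK:\cK\in\cQ)$. Likewise, $U_{\subseteq\cS}$ collects the $U_\cK$ with $\cK\subseteq\cS$, and $U_{\subset\cS}$ and $V_{\supset\cS}$ refer to the proper subsets and proper supersets of $\cS$.

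The two regions below were shown to be achievable in \cite{VKG} and \cite{CMS}. Only their definitions enter the proof.

\subsection{VKG Encoding Scheme}

This scheme uses one shared variable $V=V_\cL$ and one variable $U_\cK$ for each $\cK$, all jointly distributed with $X$. Put
\begin{equation}
\gamma(\cS)=\sum_{\cK\subseteq\cS}H(U_\cK|U_{\subset\cK},V)-H(U_{\subseteq\cS}|X,V).\label{eq:gamma}
\end{equation}
The region $\VKG$ is the closure of the set of tuples that satisfy, for some such variables, some functions $\psi_\cS$ and all $\cS$,\footnote{In \cite{Strict} the sum in (\ref{eq:gamma}) is printed without the conditioning on $V$, although the codebooks are generated conditionally on $V$. Dropping that conditioning can only shrink $\VKG$, so our theorems hold under either reading.}
\begin{align}
\sum_{l\in\cS}R_l&\ge|\cS|\,I(X;V)+\gamma(\cS),\label{eq:vkgR}\\
D_\cS&\ge E\big[d_\cS\big(X,\psi_\cS(V,U_{\subseteq\cS})\big)\big].\label{eq:vkgD}
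\end{align}
Time sharing is included, since a time-sharing variable can be made part of $V$.

\subsection{CMS Encoding Scheme}

Here each $\cK$ with $|\cK|\ge2$ has its own shared variable $V_\cK$, whose codeword is sent at rate $R''_\cK$ in every description of $\cK$. Description $l$ also has a private rate $R'_l$. The shared variables available to decoder $\cS$ are indexed by
\[
\cJ(\cS)=\{\cK:|\cK|\ge2,\ \cK\cap\cS\ne\emptyset\}.
\]
Let $V_{>w}$ collect the $V_\cK$ with $|\cK|>w$. For each non-empty family $\cQ$ of sets of a common size $w\ge2$, and for each $\cS$, put
\begin{align*}
\alpha_w(\cQ)&=\sum_{\cK\in\cQ}H(V_\cK|V_{\supset\cK})-H(\{V\}_\cQ|X,V_{>w}),\\
\beta(\cS)&=\sum_{\cK\subseteq\cS}H(U_\cK|U_{\subset\cK},\{V\}_{\cJ(\cK)})\\
&\qquad-H(U_{\subseteq\cS}|X,V_{>1}).
\end{align*}
The region $\CMS$ is the closure of the set of tuples that satisfy, for some variables, auxiliary rates and functions $\psi_\cS$, and for all $\cQ$, $\cS$ and $l$,
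\begin{gather}
\sum_{\cK\in\cQ}R''_\cK\ge\alpha_w(\cQ),\qquad\sum_{l\in\cS}R'_l\ge\beta(\cS),\label{eq:cmsA}\\
R_l\ge R'_l+\sum_{\cK\in\cJ(\{l\})}R''_\cK,\label{eq:cmsR}\\
D_\cS\ge E\big[d_\cS\big(X,\psi_\cS(\{V\}_{\cJ(\cS)},U_{\subseteq\cS})\big)\big].\label{eq:cmsD}
\end{gather}
The inequalities (\ref{eq:cmsA}) are strict in \cite{Strict}. Adding $\epsilon$ to every auxiliary rate and letting $\epsilon\downarrow0$ shows that the closure is the same.

\section{Proof of Strict Improvement}\label{sec:proof}

We now state the theorem of \cite{Strict} and give the new proof.

\begin{thm}\label{thm:main}
(i) For every source and all distortion measures,
\[
\VKG\subseteq\CMS.
\]
(ii) The inclusion can be strict. In particular, it is strict for a binary symmetric source under Hamming distortion, for every $L>2$.
\end{thm}

\begin{proof}
Part (i) is a substitution, as in \cite{Strict}. Given a tuple satisfying (\ref{eq:vkgR}) and (\ref{eq:vkgD}), keep $V_\cL=V$, the $U_\cK$ and the $\psi_\cS$, and make the other shared variables constant. Then $\beta=\gamma$, $\alpha_L(\{\cL\})=I(X;V)$, and every other $\alpha_w(\cQ)$ is zero. So (\ref{eq:cmsA})--(\ref{eq:cmsD}) hold with $R''_\cL=I(X;V)$, $R'_l=R_l-I(X;V)$ and all other $R''_\cK=0$. Taking closures gives (i).

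For (ii), let $X$ be uniform on $\{0,1\}$ and fix any $L\ge3$. The idea is as follows. Suppose that descriptions 1 and 2 carry the same approximation of $X$, with error probability $D$. A single correction of rate $h(D)>D\log(1/D)$, sent as description 3, then completes either of them. In the VKG region, description 3 can count towards both decoders $\{1,3\}$ and $\{2,3\}$ only through the information $I(X;V,U_3)$ that it gives about $X$ by itself. When the pair $\{1,3\}$ has no excess rate, this information is at most $4D$.

To make this precise, take any tuple satisfying (\ref{eq:vkgR}) and (\ref{eq:vkgD}), and write
\begin{gather*}
W=(V,U_3),\qquad T_l=(W,U_l,U_{l3})\quad(l=1,2),\\
\delta=I(X;V)+I(U_1;U_3|V).
\end{gather*}
Thus decoder $\{3\}$ sees $W$, and decoder $\{l,3\}$ sees $T_l$.

\textbf{Two rate constraints}: List the non-empty subsets of $\cS$ as $\cK_1,\cK_2,\ldots$, each after its proper subsets. The chain rule turns (\ref{eq:gamma}) into a sum of non-negative terms,
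\[
\gamma(\cS)=\sum_jI(U_{\cK_j};X,U_{\cK_1},\ldots,U_{\cK_{j-1}}|U_{\subset\cK_j},V).
\]
For $\cS=\{1,2,3\}$, use the order $3,1,13,2,23,12,123$. The first three terms add up to
\begin{align*}
\gamma(\{1,3\})&=I(U_3;X|V)+I(U_1;X,U_3|V)\\
&\qquad+I(U_{13};X|U_1,U_3,V)\\
&=I(U_1;U_3|V)+I(X;T_1|V).
\end{align*}
The next two are at least $I(U_2;X|W)$ and $I(U_{23};X|U_2,W)$, whose sum is $I(X;T_2)-I(X;W)$. Hence (\ref{eq:vkgR}) gives
\begin{align}
R_1+R_3&\ge I(X;T_1)+\delta,\label{eq:pair}\\
R_1+R_2+R_3&\ge I(X;T_1)+I(X;T_2)-I(X;W).\label{eq:triple}
\end{align}

\textbf{The information in description 3}: We claim that
\begin{equation}
I(X;W)\le4D_1+2\sqrt\delta.\label{eq:key}
\end{equation}
Let $\hat X=\psi_1(V,U_1)$, so that $E|X-\hat X|\le D_1$, and write
\begin{align}
E[X|W]-E[X]={}&E[X-\hat X|W]+E[\hat X-X|V]\nonumber\\
&+\big(E[\hat X|W]-E[\hat X|V]\big)\nonumber\\
&+\big(E[X|V]-E[X]\big).\label{eq:split}
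\end{align}
Each of the first two terms has mean absolute value at most $D_1$. By Pinsker's inequality \cite{CT}, the relative entropy between Bernoulli distributions with means $p$ and $q$ is at least $2(p-q)^2$. The third term therefore has mean square at most $\frac12I(\hat X;U_3|V)\le\frac12I(U_1;U_3|V)$, and the fourth has mean square at most $\frac12I(X;V)$. By the Cauchy--Schwarz inequality, their mean absolute values add up to at most $\sqrt\delta$. Finally, $1-h(p)\le2|p-\frac12|$ by concavity of $h$, so
\begin{align*}
I(X;W)&=E\big[1-h(E[X|W])\big]\\
&\le2E\big|E[X|W]-\tfrac12\big|\le2(2D_1+\sqrt\delta).
\end{align*}
This proves (\ref{eq:key}).

\textbf{Proof of (ii)}: Let $r(t)=1-h(\min\{t,\frac12\})$. Fano's inequality and (\ref{eq:vkgD}) give $I(X;T_l)\ge r(D_{l3})$. So $0\le\delta\le R_1+R_3-r(D_{13})$ by (\ref{eq:pair}), and then (\ref{eq:triple}) and (\ref{eq:key}) yield
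\begin{align}
R_1+R_2+R_3\ge{}&r(D_{13})+r(D_{23})-4D_1\nonumber\\
&-2\sqrt{R_1+R_3-r(D_{13})}.\label{eq:outer}
\end{align}
Both sides are continuous functions of the tuple alone, so (\ref{eq:outer}) holds on the whole closed region $\VKG$.

It remains to find a CMS point that violates (\ref{eq:outer}). Let $D=1/16$ and write $X=Y\oplus Z$, where $Y$ is a fair bit and $Z$ is an independent Bernoulli$(D)$ variable. Choose
\begin{equation}
V_{12}=Y,\qquad U_3=Z,\label{eq:choice}
\end{equation}
and make all other auxiliary variables constant. If $\{1,2\}\in\cQ$, then $\alpha_2(\cQ)=I(X;Y)=1-h(D)$. If $3\in\cS$, then $\beta(\cS)=H(Z)-H(Z|X,Y)=h(D)$, because $\{1,2\}\notin\cJ(\{3\})$. All other values of $\alpha_w$ and $\beta$ are zero. So (\ref{eq:cmsA}) holds with $R''_{12}=1-h(D)$, $R'_3=h(D)$ and the other auxiliary rates zero.

Let decoders $\{1\}$ and $\{2\}$ output $Y$, let decoders $\{1,3\}$ and $\{2,3\}$ output $Y\oplus Z$, and let the rest output $0$. Then $\CMS$ contains the tuple with
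\begin{gather*}
R_1=R_2=1-h(D),\qquad R_3=h(D),\\
D_1=D_2=D,\qquad D_{13}=D_{23}=0,
\end{gather*}
all other rates $0$ and all other distortions $\frac12$. At this tuple the square root in (\ref{eq:outer}) vanishes, and (\ref{eq:outer}) reads $2-h(D)\ge2-4D$. This is false, since $h(D)>D\log(1/D)=4D$. Hence the tuple is not in $\VKG$.
\end{proof}

The proof also measures the gap. With the other coordinates of this tuple held fixed, VKG needs $R_2\ge3/4$, whereas CMS attains $R_2=1-h(1/16)\approx0.663$. The same argument covers other sources.

\begin{thm}
Let $X$ have full support on an alphabet of size $m\ge2$. Under Hamming distortion, $\VKG$ is strictly contained in $\CMS$ for every $L>2$.
\end{thm}

\begin{proof}
Let $p$ be the distribution of $X$, and put $p_*=\min_xp(x)$ and $c=(\log e)/p_*$. Inequalities (\ref{eq:pair}) and (\ref{eq:triple}) hold for any source. In (\ref{eq:split}), replace $X$ and $\hat X$ by their indicator vectors and use the $\ell_1$ norm. The first two terms have mean norm at most $2D_1$ each. By Pinsker's inequality, relative entropy is at least half the squared $\ell_1$ distance, so the mean norms of the last two terms add up to at most $2\sqrt\delta$. For any distribution $q$,
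\begin{align*}
\sum_xq(x)\log\frac{q(x)}{p(x)}&\le(\log e)\sum_x\frac{(q(x)-p(x))^2}{p(x)}\\
&\le c\,\|q-p\|_1.
\end{align*}
Hence $I(X;W)\le c(4D_1+2\sqrt\delta)$. It follows that (\ref{eq:outer}) holds on $\VKG$ with its last two terms multiplied by $c$, and with the continuous Fano bound
\[
r(t)=H(X)-h(\min\{t,\tfrac12\})-t\log m.
\]

Identify the alphabet with $\mathbb Z_m$ and take $0<\theta<p_*$. Let $Z$ be uniform with probability $\theta$ and zero otherwise. Let $Y$ be independent of $Z$, with distribution $(p(y)-\theta/m)/(1-\theta)$. Then $X=Y+Z$ has distribution $p$. Put $D=\Pr(Z\ne0)$, so that $0<D<\theta$. The choice (\ref{eq:choice}) gives a CMS point with $R_1=R_2=H(X)-H(Z)$, $R_3=H(Z)$, $D_1=D$ and $D_{13}=D_{23}=0$. The outer bound would force $H(Z)\le4cD$. This fails for $\theta\le2^{-4c}$, because $H(Z)\ge h(D)>D\log(1/D)$.
\end{proof}

\section{Conclusion}

We have given a self-contained proof that, under Hamming distortion and for all $L>2$, the CMS region strictly contains the VKG region for the binary symmetric source, and more generally for every full-support source on a finite alphabet of at least two letters. The gap arises when one correction has to serve two copies of a description of distortion $D$, without excess rate. CMS reuses the whole correction, whose rate is of order $D\log(1/D)$, while the VKG constraints allow a saving of order at most $D$.

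\end{document}
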